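# Self-supervised Learning without Sufficiency: Sharp Multi-view Guarantees for Compressed Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-supervised learning trains a representation of an input $X$ against a second view $S$ and reuses it for unknown downstream tasks $T$. Tsai et al. (2021) proved that a representation sufficient for $S$ loses at most $\epsilon_{\rm info}$ task-relevant information whenever $I(X;T|S)\le\epsilon_{\rm info}$. Later work allows approximate sufficiency and pays for the gap. Even approximate sufficiency, however, can require an arbitrarily large representation when the views share only one nat. This paper removes the sufficiency requirement. For the deterministic encoder maximizing $I(Z;S)-\lambda H(Z|S)$, we show that every task with $k$ classes loses at most $\epsilon_{\rm info}+\log(1+10k\lambda)$, however large the sufficiency gap. The excess term is optimal up to the constant 10, and its worst case is $\log(k\lambda)+o(1)$ as $\lambda\to0$ and $k\lambda\to\infty$. If $T$ and $S$ are independent given $X$, the loss is at most $(1+O(\lambda))\,\epsilon_{\rm info}$ for small $\lambda$, with any number of classes. These results determine the worst-case entropy of a label-free encoder serving all such tasks. It is $\Theta(k\,I(X;S)/\delta)$ for an additive excess $\delta$, and $\Theta(I(X;S)/\gamma)$ for a factor $1+\gamma$.

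## 1 Introduction

Self-supervised learning (SSL) replaces labels with a signal built from the data. In SimCLR (Chen et al., 2020), for example, the signal for an image is an augmented copy of it, and the trained encoder is then applied to tasks it has never seen. Tsai et al. (2021) explain this transfer by treating the input $X$ and the signal $S$ as two views. They assume that $X$ says little about the task beyond what $S$ says. Their main theorem states that a representation $Z$ which keeps *all* information about $S$ keeps nearly all information about the task. Federici et al. (2020), Oko et al. (2025) and Lin & Mei (2025) give guarantees that degrade with the *sufficiency gap* $I(X;S|Z)$.

These guarantees leave little room for compression. We will see views with $I(X;S)\le 1$ for which every representation with gap at most $1/4$ is arbitrarily large. Moreover, the training objective of Tsai et al. is a weighted combination of $I(Z;S)$ and $-H(Z|S)$, whose maximizer can be far from sufficient at any positive weight $\lambda$.

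Our first contribution is to prove their guarantee for this maximizer, with an excess that depends only on $\lambda$ and the number of classes. Sufficiency is replaced by a local condition: no additional binary feature of the input reveals more than $\lambda$ times its own entropy about $S$. The case $\lambda=0$ is the original guarantee. When the signal is generated from the input without access to the label, the excess is a small multiple of $\epsilon_{\rm info}$ and the number of classes plays no role.

As a second contribution, we show with two explicit families of views that both guarantees are tight up to absolute constants. The same families show that, in the worst case, no other label-free deterministic encoder achieves these guarantees with less entropy, again up to a constant factor.

## 2 A Multi-view Framework without Sufficiency

**Notations.** The input $X$, the self-supervised signal $S$ and the task $T$ take finitely many values. No bound depends on the alphabet sizes of $X$ and $S$. Logarithms are natural. A *representation* is a finite-valued $Z$ that is independent of $(S,T)$ given $X$. It is *deterministic* if it is a function of $X$. The task-relevant information it loses is
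$$I(X;T|Z)=I(X;T)-I(Z;T).$$
A *refinement* of $Z$ is a pair $(Z,W)$ in which $W$ is a function of $(X,Z)$. All proofs are in the appendices.

### 2.1 Multi-view Assumption

We keep the assumption of the earlier work.

**Assumption 1** (Multi-view; Sridharan & Kakade, 2008; Tsai et al., 2021). $I(X;T|S)\le\epsilon_{\rm info}$.

Under this assumption, Theorem 1 of Tsai et al. gives
$$I(Z;T)\ge I(X;T)-\epsilon_{\rm info}\qquad\text{whenever } I(X;S|Z)=0. \tag{1}$$
The inequality of Federici et al. (2020, Appendix B) extends this to every representation:
$$I(Z;T)\ge I(X;T)-\epsilon_{\rm info}-I(X;S|Z). \tag{2}$$
For $T=S$ and $\epsilon_{\rm info}=0$, (2) is an equality. Any improvement must therefore use some property of the task. We use either that it has at most $k$ classes, or that it is independent of $S$ given $X$. The latter holds whenever $S$ is a random augmentation of $X$ that does not look at the label.

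### 2.2 Learning Stable Representations for Self-supervision

We begin with the objective.

**Definition 1** (Compressed Representations for Self-supervision). For $\lambda\ge0$, let
$$J_\lambda(Z)=I(Z;S)-\lambda I(Z;X|S),$$
and let $Z^\lambda$ be any maximizer of $J_\lambda$ among deterministic representations.

For deterministic $Z$ we have $I(Z;X|S)=H(Z|S)$. Hence $J_\lambda$ is the Lagrangian behind the composite loss of Tsai et al. It involves no labels, so one $Z^\lambda$ serves all tasks below. To control the lost information we need only one property of it.

**Definition 2** (Stable Representations). A pair $(X,S)$ is *$\lambda$-stable* if $I(B;S)\le\lambda H(B)$ for every binary function $B$ of $X$. A representation $Z$ is *$\lambda$-stable* if the law of $(X,S)$ given $Z=z$ is $\lambda$-stable for every $z$.

Every $Z^\lambda$ is $\lambda$-stable (Lemma 1), and $0$-stability is exactly sufficiency. Define
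$$\Gamma(x)=\min\{6x,\ \log(1+10x)\}.$$

**Theorem 1** (Task-relevant information with an excess loss $\Gamma(k\lambda)$). *A $\lambda$-stable representation $Z$, and in particular $Z^\lambda$, keeps the information about every task with at most $k$ classes, up to $\epsilon_{\rm info}$ and a term depending only on $k\lambda$. Formally, under Assumption 1,*
$$I(X;T)\ \ge\ I(Z;T)\ \ge\ I(X;T)-\epsilon_{\rm info}-\Gamma(k\lambda).$$
*If $k\lambda\ge e$, then $\Gamma(k\lambda)$ can be replaced by $\log(k\lambda)+3/\log(k\lambda)$.*

At $\lambda=0$ this is (1). For $\lambda>0$, comparing $Z^\lambda$ with $X$ and applying (2) gives only an excess of $\lambda H(X|S)$, which grows with the entropy of the input. Theorem 1 has no such dependence, and the coefficient of $\epsilon_{\rm info}$ is still 1. The classes may be unbalanced, and $T$ may depend on $(X,S)$ in any way.

**Theorem 2** (Task-relevant information with a loss $(1+O(\lambda))\,\epsilon_{\rm info}$). *Let $Z$ be $\lambda$-stable with $\lambda<1/500$. For every task that is independent of $S$ given $X$, with any number of classes, the loss is proportional to $\epsilon_{\rm info}$. Formally, under Assumption 1,*
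$$I(Z;T)\ \ge\ I(X;T)-\frac{\epsilon_{\rm info}}{1-500\lambda}.$$

In particular, such a task loses nothing when $\epsilon_{\rm info}=0$, even if $Z$ is far from sufficient. If $T$ is a function of $X$, a bound of this kind follows at once by comparing $Z^\lambda$ with $(Z^\lambda,T)$. The difficulty lies in noisy labels, which a deterministic encoder cannot append.

The next statement is elementary. It records what is gained by giving up sufficiency.

**Theorem 3** (Task-irrelevant information with a bounded compression gap). *For $\lambda>0$, the size of $Z^\lambda$ and its task-irrelevant information are controlled by the information the views share. Formally, $H(Z^\lambda)\le(1+1/\lambda)\,I(X;S)$, and for every $T$,*
$$I(Z^\lambda;X|T)\ \le\ I(X;S|T)+\min_{Z^\circ}\Big\{H(Z^\circ|S)+\frac{I(X;S|Z^\circ)}{\lambda}\Big\}\ \le\ I(X;S|T)+\frac{I(X;S)}{\lambda},$$
*where $Z^\circ$ ranges over deterministic representations.*

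For instance, take $\lambda=1/1000$. Then a single deterministic encoder of entropy at most $1001\,I(X;S)$ loses at most $2I(X;T|S)$ on every task covered by Theorem 2. Sufficient representations admit no size bound in terms of $I(X;S)$, even when they are minimal (Theorem 5(c) and Appendix A).

### 2.3 Connections with Approximate Sufficiency

A trained encoder need not maximize its objective. We measure its distance from stability by how much the objective can still be raised by adding features:
$$\zeta_\lambda(Z)=\max_{Z'\text{ a refinement of }Z}J_\lambda(Z')-J_\lambda(Z).$$
For deterministic $Z$, this is at most the optimization error $J_\lambda(Z^\lambda)-J_\lambda(Z)$.

**Theorem 4** (Task-relevant information for arbitrary learned representations). *Let $Z$ be any representation, let $0\le\lambda<\lambda'$, and put $\zeta=\frac{\lambda'}{\lambda'-\lambda}\,\zeta_\lambda(Z)$. Under Assumption 1, a task with at most $k$ classes satisfies*
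$$I(X;T|Z)\le\epsilon_{\rm info}+\zeta+\Gamma(k\lambda').$$
*If $T$ is independent of $S$ given $X$ and $\lambda'<1/500$, then $I(X;T|Z)\le(\epsilon_{\rm info}+\zeta)/(1-500\lambda')$.*

Since $\zeta_0(Z)=I(X;S|Z)$, taking $\lambda=0$ and $\lambda'\downarrow0$ recovers (2). For $\lambda>0$, the term $\zeta$ counts only the missing information about $S$ that is cheap to encode.

### 2.4 Theoretical Analysis - Bayes Error Rate

Let $P_e(Z)$ be the smallest error probability of a classifier that predicts $T$ from $Z$. A standard use of Pinsker's inequality turns the above bounds into classification guarantees.

**Corollary 1** (Bayes Error Rates for Stable Representations). *In the setting of Theorem 1,*
$$P_e(X)\le P_e(Z)\le P_e(X)+\sqrt{\big(\epsilon_{\rm info}+\Gamma(k\lambda)\big)/2}.$$
*In the setting of Theorem 2, the same holds with $\epsilon_{\rm info}/(1-500\lambda)$ in place of $\epsilon_{\rm info}+\Gamma(k\lambda)$.*

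## 3 Controlled Examples

This section shows that Theorems 1 and 2 cannot be improved beyond constants. It also asks whether a different objective could produce smaller representations. For that purpose, consider all pairs of views with $I(X;S)\le I_0$, and define two quantities.

- $R_{\rm add}(k,I_0,\delta)$ is the least $R$ such that each pair has a deterministic $Z$ with $H(Z)\le R$ and $I(X;T|Z)\le I(X;T|S)+\delta$ for all $T$ with at most $k$ classes.
- $R_{\rm mul}(I_0,\gamma)$ is the least $R$ such that each pair has a deterministic $Z$ with $H(Z)\le R$ and $I(X;T|Z)\le(1+\gamma)I(X;T|S)$ for all $T$ independent of $S$ given $X$.

**Example I - Subsampled Views.** The input is an $m\times n$ array of independent uniform symbols from $\{1,\dots,k\}$. The signal $S=(S_1,\dots,S_m)$ shows one entry of each row, chosen uniformly and independently, without its position. The tasks are $T_j=S_j$, and each has $\epsilon_{\rm info}=0$.

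**Theorem 5** (Optimality of the additive guarantee). *Let $k\ge2$.*

*(a) For $0<\lambda\le1$, $n=\lfloor1/\lambda\rfloor+2$ and any $m$,*
$$I(X;T_1|Z^\lambda)\ \ge\ \max\{\log(1+k\lambda/18),\ \log(k\lambda)-2\lambda\},$$
*and $I(X;S|Z^\lambda)=m\,I(X;T_1|Z^\lambda)$.*

*(b) For $I_0\ge1$ and $0<\delta\le1/12$,*
$$\frac{kI_0}{72\,\delta}\ \le\ R_{\rm add}(k,I_0,\delta)\ \le\ \frac{7kI_0}{\delta}.$$
*The lower bound also holds for randomized representations, with $I(Z;X)$ in place of $H(Z)$.*

*(c) For $k=2$ and every $n$, there is an $m$ such that $I(X;S)\le1$ and every representation with $I(X;S|Z)\le1/4$ has $I(Z;X)\ge n/4$.*

*▷ Results & Discussions.* By (a) and Theorem 1, the worst-case excess loss of $Z^\lambda$ lies between $\log(1+k\lambda/18)$ and $\log(1+10k\lambda)$. It equals $\log(k\lambda)+o(1)$ as $\lambda\to0$ and $k\lambda\to\infty$. Thus the safe scale for the compression weight is $1/k$. Letting $m\to\infty$ in (a) makes the excess in (2) diverge, while the excess in Theorem 1 stays fixed. Part (c) shows that the upper bound in (b) cannot be reached by making the sufficiency gap small.

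**Example II - Masked Views.** The input is uniform on $N\ge2$ values. The signal equals $X$ with probability $\eta$ and is a mask symbol otherwise, independently of $X$.

**Theorem 6** (Optimality of the multiplicative guarantee).

*(a) If $0<\eta<\lambda/(1+\lambda)$ and $T=X$, then $I(X;T|Z^\lambda)=I(X;T|S)/(1-\eta)$.*

*(b) For $I_0\ge1$ and $0<\gamma\le1/2$,*
$$\frac{I_0}{2\gamma}\ \le\ R_{\rm mul}(I_0,\gamma)\ \le\ \frac{1001\,I_0}{\gamma}.$$

*▷ Results & Discussions.* Letting $\eta\uparrow\lambda/(1+\lambda)$ shows that the factor in Theorem 2 must be at least $1+\lambda$. Part (b) concerns deterministic encoders, as in the framework of Tsai et al. A randomized encoder could instead output a fresh copy of $S$ given $X$, which loses exactly $I(X;T|S)$ on these tasks.

## 4 Related Work

The closest results are Theorem 1 of Tsai et al. (2021) and inequality (2) of Federici et al. (2020). The objective $J_\lambda$ appears in both papers. Up to rescaling, it is the information bottleneck (Tishby et al., 1999) or its deterministic version (Strouse & Schwab, 2017). Oko et al. (2025) and Lin & Mei (2025) bound downstream risk through approximate sufficiency. They also provide finite-sample results, which we do not. Lin & Mei name representations that are both approximately sufficient and minimal as a direction for future work. Our results indicate that stability is a suitable substitute for sufficiency when size matters.

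Other work studies different aspects of the same setting. Tosh et al. (2021) analyze linear prediction under squared loss and redundancy of both views. Wang et al. (2022) study the task information lost by minimal sufficient representations when the views are not redundant. Dubois et al. (2021) determine the rate needed for tasks that share an invariance, and Stiles & Wornell (2026) study rate-limited representations for Gaussian task families. We assume neither an invariance nor a parametric model.

On the technical side, several ideas are borrowed. Refining a partition until no simple feature helps is the method of regularity lemmas (Frieze & Kannan, 1999), which Tao (2006) cast in terms of entropy. The link between the bottleneck trade-off and strong data processing appears in Anantharam et al. (2013) and Wu et al. (2019). The linear bound in Theorem 1 combines the shrunken-simplex argument of Blum & Kalai (1999) with the localization idea of Catoni (2007) and Audibert & Catoni (2009). Those arguments concern sequences of observations, whereas here the exponential moment comes from stability. To our knowledge, the two inequalities behind Theorems 1 and 2 (Propositions 1 and 2) are new.

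## 5 Conclusion

The multi-view guarantee for self-supervised learning does not need sufficiency. Stability under one additional bit is enough, and it can be achieved with entropy proportional to $I(X;S)$. The resulting losses and sizes are optimal up to absolute constants. Our analysis concerns the population objective and unrestricted encoders. It leaves open the best constants, and how well neural surrogates of $J_\lambda$ control the quantity $\zeta_\lambda$ in Theorem 4.

## A Remarks on Minimal and Sufficient Representations

Let $Z^{\rm min}$ minimize $H(Z|S)$ among deterministic sufficient representations. Theorem 2 of Tsai et al. (2021) states that $I(Z^{\rm min};X|T)=I(X;S|T)$. Its proof takes the minimum of $H(Z|S)$ to be zero. When that is so, the choice $Z^\circ=Z^{\rm min}$ in Theorem 3 gives the same gap for $Z^\lambda$.

In general the minimum is positive and the identity fails. Let $X$ be a fair bit, let $S$ be $X$ flipped with probability $1/4$, and let $T=S$. Every sufficient $Z$ determines $X$, so $I(Z;X|T)=H(X|S)>0=I(X;S|T)$.

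The discrepancy is unbounded. In Theorem 5(c) we have $I(X;S|T_1)\le1$, whereas every sufficient $Z$ satisfies
$$I(Z;X|T_1)=I(Z;X)-I(Z;T_1)\ge n/4-\log2.$$
The guarantee (1) is not affected.

## B Proof for Theorem 1

We first reduce the problem to a single value of $Z$. For a joint law of $(X,S,T)$, write
$$G=I(X;T)-I(X;T|S).$$
For a representation, write $G(Z)=I(X;T|Z)-I(X;T|S,Z)$. This is the average of $G$ over the conditional laws given $Z=z$.

**Lemma 1** (Reduction). *Under Assumption 1, every representation satisfies $I(X;T|Z)\le\epsilon_{\rm info}+G(Z)$. If $\zeta_\lambda(Z)=0$, and in particular if $Z=Z^\lambda$, then $Z$ is $\lambda$-stable.*

*Proof.* Since $Z$ is independent of $(S,T)$ given $X$,
$$\epsilon_{\rm info}\ge I(X;T|S)=I(Z;T|S)+I(X;T|S,Z)\ge I(X;T|S,Z).$$
This gives the first claim. For a refinement $(Z,W)$, the chain rule gives
$$J_\lambda(Z,W)-J_\lambda(Z)=I(W;S|Z)-\lambda H(W|S,Z). \tag{3}$$
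Take $W=B\cdot\mathbf 1\{Z=z\}$ for a $\{0,1\}$-valued function $B$ of $X$. If $\zeta_\lambda(Z)=0$, then
$$I(B;S|Z=z)\le\lambda H(B|S,Z=z)\le\lambda H(B|Z=z).\qquad\blacksquare$$

Theorem 1 follows from Lemma 1 and the next proposition, applied given each $Z=z$.

**Proposition 1** (Theorem 1 for a constant representation). *If $(X,S)$ is $\lambda$-stable and $T$ takes at most $k$ values, then $G\le\Gamma(k\lambda)$. If $k\lambda\ge e$, then also $G\le\log(k\lambda)+3/\log(k\lambda)$.*

If $\lambda=0$, then $G=I(X;S)-I(X;S|T)\le I(X;S)=0$. So assume $\lambda>0$. We use stability through the following lemma.

**Lemma 2** (Exponential moment). *Let $(X,S)$ be $\lambda$-stable and let $f$ be a real function of $S$. For every event $A$ determined by $X$ with probability $p>0$,*
$$\mathbb E[f|A]-\log\mathbb Ee^{f}\ \le\ D(P_{S|A}\|P_S)\ \le\ \lambda\log(e/p). \tag{4}$$
*Moreover,*
$$\mathbb E\exp\Big(\frac{2}{3\lambda}\big(\mathbb E[f|X]-\log\mathbb Ee^{f}\big)\Big)\le3. \tag{5}$$

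*Proof.* The first inequality in (4) is the Donsker–Varadhan inequality. The second follows from
$$p\,D(P_{S|A}\|P_S)\le I(\mathbf 1_A;S)\le\lambda H(\mathbf 1_A)\le\lambda p\log(e/p).$$

Let $Y=(\mathbb E[f|X]-\log\mathbb Ee^f)/\lambda$, and let $Y_0$ be a standard exponential variable. For real $t$, applying (4) to $A=\{Y>t\}$ gives
$$\mathbb E(Y-t)_+\le\max_{0\le p\le1}p\,(1-\log p-t).$$
The maximum is $e^{-t}$ for $t\ge0$ and $1-t$ for $t\le0$. In both cases it equals $\mathbb E(Y_0-t)_+$. For $\tau>0$ we have $e^{\tau y}=\tau^2\int_{\mathbb R}(y-t)_+e^{\tau t}dt$. Hence $\mathbb Ee^{2Y/3}\le\mathbb Ee^{2Y_0/3}=3$. ∎

*Proof of Proposition 1.* Let $\pi_t=P(T=t)$, and discard labels with $\pi_t=0$. Define
$$L(x,s)=\sum_t\frac{P(t|x)\,P(t|s)}{\pi_t}.$$
By Jensen's inequality given $(X,S)$,
$$G=\mathbb E\log\frac{P(T|X)\,P(T|S)}{\pi_T\,P(T|X,S)}\le\mathbb E\log L(X,S). \tag{6}$$
We bound the right side in two ways. Both bounds, (8) and (10) below, increase with $k$, and $G=0$ for constant $T$. In proving them we may therefore assume that exactly $k\ge2$ labels remain.

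*Small $k\lambda$:* Let $\Delta$ be the simplex of distributions on the labels, with its $(k-1)$-dimensional volume. For $w\in\Delta$, put
$$\kappa_w(s)=\frac19+\frac89\sum_tw_t\frac{P(t|s)}{\pi_t},\qquad \phi_x(w)=\mathbb E[\log\kappa_w(S)\,|\,X=x],\qquad\bar\phi(w)=\mathbb E\phi_X(w).$$
Then $\kappa_w\ge1/9$, $\mathbb E\kappa_w(S)=1$, and each $\phi_x$ is continuous and concave.

The function $2r^2-6r+4+2\log r$ is nonnegative for $r\ge1/3$. Indeed, its derivative is $2(2r-1)(r-1)/r$, it vanishes at $r=1$, and it equals $20/9-2\log3>0$ at $r=1/3$. Substituting $r=\sqrt{\kappa_w(S)}$ and taking expectations gives
$$\log\mathbb E\sqrt{\kappa_w(S)}\le\mathbb E\sqrt{\kappa_w(S)}-1\le\bar\phi(w)/6.$$
Let $b=2/(3\lambda)$. Apply (5) to $f=\frac12\log\kappa_w$ and integrate over $w$:
$$\mathbb E\int_\Delta e^{b\phi_X(w)/2}\,dw\le3V,\qquad V:=\int_\Delta e^{b\bar\phi(w)/6}\,dw\in(0,\infty). \tag{7}$$

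Next we bound the left side of (7) from below. Let $u_x=P(T=\cdot\,|X=x)\in\Delta$. The map $w\mapsto(2u_x+w)/3$ sends $\Delta$ into itself and multiplies volume by $3^{1-k}$. By concavity of $\phi_x$,
$$\int_\Delta e^{b\phi_x(w)/2}\,dw\ \ge\ 3^{1-k}\int_\Delta e^{b\phi_x(u_x)/3+b\phi_x(w)/6}\,dw.$$
Take the expectation over $X$, and apply Jensen's inequality for each fixed $w$. With (7), this yields
$$3V\ \ge\ 3^{1-k}\,e^{b\,\mathbb E\phi_X(u_X)/3}\,V.$$
The factor $V$ cancels, so $\mathbb E\phi_X(u_X)\le\frac92k\lambda\log3$.

Finally, $\kappa_{u_x}(s)=\frac19+\frac89L(x,s)$, so $\log\kappa_{u_x}(s)\ge\frac89\log L(x,s)$. By (6),
$$G\le\tfrac{81}{16}(\log3)\,k\lambda\le6k\lambda. \tag{8}$$

*Large $k\lambda$:* Fix $M\ge e$. Let $\omega(y)=y$ on $[0,1]$ and $\omega(y)=1+\log y$ for $y\ge1$. Then $\log y\le\omega(y)-1$. Also, $\omega$ is subadditive, because it is concave and vanishes at $0$. With $a_t=P(t|X)/\pi_t$ and $v_t=P(t|S)$, we get
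$$\log L(X,S)\le\log M-1+\sum_t\omega(a_tv_t/M). \tag{9}$$

Fix $t$. For $r>0$, put
$$A_r=\{a_t>r\},\qquad p_r=P(A_r),\qquad c_r=\min\{v_t/M,\,1/r\},\qquad M_r=\max\{M,r\}.$$
Then $\omega(a_tv_t/M)=\int_0^\infty\mathbf 1_{A_r}c_r\,dr$ and $\int_0^\infty p_r\,dr=\mathbb Ea_t=1$.

Let $f=(\log M)M_rc_r$, a function of $S$. Since $0\le M_rc_r\le1$, convexity gives $e^f\le1+(M-1)M_rc_r$. As $\mathbb Ec_r\le\pi_t/M$, we obtain $\log\mathbb Ee^f\le(1-1/M)M_r\pi_t$. Now (4) gives
$$(\log M)\,\mathbb E[\mathbf 1_{A_r}c_r]\le\lambda\,\frac{p_r\log(e/p_r)}{M_r}+(1-1/M)\,\pi_t\,p_r.$$
We have $p\log(e/p)\le p\log M_r+1/M_r$ for all $p\ge0$, and $(\log M_r)/M_r\le(\log M)/M$. Therefore
$$\int_0^\infty\frac{p_r\log(e/p_r)}{M_r}\,dr\le\frac{\log M}{M}+\int_0^\infty\frac{dr}{M_r^2}=\frac{\log M+2}{M}.$$
Integrate over $r$, sum over $t$, and use (6) and (9). Writing $x=k\lambda$, we obtain
$$G\le\log M-1+\frac xM\Big(1+\frac2{\log M}\Big)+\frac{1-1/M}{\log M}. \tag{10}$$

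*Combining the bounds:* For $x\ge e$, the choice $M=x$ gives $G\le\log x+3/\log x$. It remains to check that $G\le\log(1+10x)$.

- For $x\le1/7$, use (8), concavity of $\log(1+10x)$, and $6/7<\log(17/7)$.
- For $1/7\le x\le2$, the choice $M=e$ gives $G\le3x/e+1-1/e$. At the two endpoints this affine function is below $0.80<\log(17/7)$ and $2.85<\log21$, respectively. Concavity covers the interval.
- For $x\ge2$, the choice $M=2x$ gives $G\le\log(2x)-\frac12+2/\log4<\log(10x)$. ∎

## C Proof for Theorem 2

We show that binary deterministic features control all randomized features, up to an absolute constant.

**Proposition 2** (From one bit to strong data processing). *If $(X,S)$ is $\lambda$-stable and $T$ is independent of $S$ given $X$, then $I(T;S)\le500\lambda\,I(T;X)$.*

Theorem 2 follows from this. Given $Z=z$, the task is still independent of $S$ given $X$. Hence
$$G(Z)=I(S;T|Z)\le500\lambda\,I(X;T|Z). \tag{11}$$
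Lemma 1 then gives $(1-500\lambda)I(X;T|Z)\le\epsilon_{\rm info}$.

*Proof of Proposition 2.* Let $h(y)=(1+y)\log(1+y)-y$ for $y\ge-1$, and let $\Psi(y)=h(|y|)$ for real $y$. From $\Psi''(y)=1/(1+|y|)$, $\Psi(1)>3/8$ and $h(y)\le y^2$, we obtain these facts.

- $\Psi$ is convex, $\Psi(y)\le y^2/2$, and $\alpha\Psi(y/\alpha)$ is nonincreasing in $\alpha>0$.
- $\Psi(cy)\le c^2\Psi(y)$ for $c\ge1$. With convexity, this gives $\Psi(y_1+\dots+y_j)\le j\sum_i\Psi(y_i)$.
- $\Psi(y)\ge3y^2/8$ for $|y|\le1$, and $\Psi\le h\le\frac83\Psi$ on $[-1,\infty)$.

For a function $f$ of $X$, write $Kf=\mathbb E[f|S]$. The proof has three parts.

*Indicators:* Let $A$ be an event determined by $X$ with probability $p>0$. Put $q=K\mathbf 1_A$, $\ell=\log(e/p)$ and $\theta=pe^{\ell/4}>p$. Split $q-p=\sigma+\rho$, where
$$\sigma=(q-\theta)_+\in[0,1],\qquad\rho=\min\{q,\theta\}-p.$$
Let $d(y)=p\,h(y/p-1)$. By (4), $\mathbb E\,d(q)=p\,D(P_{S|A}\|P_S)\le\lambda p\ell$.

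Since $d$ is convex and $d'(\theta)=\ell/4$, we have $d(q)\ge d(p+\rho)+\sigma\ell/4$. Since $d''\ge1/\theta$ on $(0,\theta]$, we have $d(p+\rho)\ge\rho^2/(2\theta)$. Also $d(p+\rho)\ge p\Psi(\rho/p)$. Consequently,
$$\mathbb E\sigma\le4\lambda p,\qquad\mathbb E\rho^2\le5\lambda p^{3/2},\qquad\mathbb E\,p\Psi(\rho/p)\le\lambda p\log(e/p). \tag{12}$$
The middle bound uses $2\theta p\ell=2\sqrt e\,p^{3/2}\,\ell e^{-\ell/4}\le8e^{-1/2}p^{3/2}$. If $p=0$, set $\sigma=\rho=0$.

*Nonnegative functions:* We claim that every $f\ge0$ with $\mathbb Ef\le1$ satisfies
$$\mathbb E\Psi(Kf-\mathbb Ef)\le87\lambda\,\mathbb E\Psi(f). \tag{13}$$
Assume that $f$ is not almost surely zero. Let $p_r,\sigma_r,\rho_r$ be the above quantities for the event $\{f>r\}$. Then $\mathbb E\Psi(f)=\int_0^\infty p_r\log(1+r)\,dr$, and $Kf-\mathbb Ef=F_1+F_2+F_3$, where
$$F_1=\int_0^\infty\sigma_r\,dr,\qquad F_2=\int_0^1\rho_r\,dr,\qquad F_3=\int_1^\infty\rho_r\,dr.$$

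1. Since $0\le\sigma_r\le1$ and $\Psi'$ is increasing,
$$\Psi(F_1)=\int_0^\infty\Psi'\Big(\int_0^r\sigma_u\,du\Big)\sigma_r\,dr\le\int_0^\infty\sigma_r\log(1+r)\,dr.$$
By (12), $\mathbb E\Psi(F_1)\le4\lambda\,\mathbb E\Psi(f)$.

2. Define $v\in(0,1]$ by $v^2=\mathbb E\min\{f,1\}^2=2\int_0^1rp_r\,dr$. Then $v^2\le\frac83\mathbb E\Psi(f)$. By Hölder's inequality,
$$\int_0^1p_r^{3/4}dr\le v+\Big(\int_v^1rp_r\,dr\Big)^{3/4}\Big(\int_v^\infty r^{-3}dr\Big)^{1/4}\le\frac32v.$$
Minkowski's inequality and (12) give $\mathbb EF_2^2\le\frac{45}4\lambda v^2$. Hence $\mathbb E\Psi(F_2)\le15\lambda\,\mathbb E\Psi(f)$.

3. Let $\alpha_r=\max\{p_r,r^{-2}\}$ and $a=\int_1^\infty\alpha_r\,dr$. Since $\mathbb Ef\le1$, we have $1\le a\le2$. By Jensen's inequality,
$$\Psi(F_3)\le\int_1^\infty\frac{\alpha_r}a\,\Psi\Big(\frac{a\rho_r}{\alpha_r}\Big)dr\le2\int_1^\infty\alpha_r\Psi(\rho_r/\alpha_r)\,dr.$$
If $p_r\ge r^{-4}$, then $\alpha_r\ge p_r$ and the last bound in (12) give $\mathbb E\,\alpha_r\Psi(\rho_r/\alpha_r)\le\lambda p_r(1+4\log r)$. If $p_r<r^{-4}$, then $\alpha_r\ge r^{-2}$ and the middle bound give
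$$\mathbb E\,\alpha_r\Psi(\rho_r/\alpha_r)\le\tfrac12r^2\,\mathbb E\rho_r^2\le\tfrac52\lambda p_r.$$
For $r\ge1$, both bounds are at most $5\lambda p_r\log(1+r)$. Hence $\mathbb E\Psi(F_3)\le10\lambda\,\mathbb E\Psi(f)$.

Since $3(4+15+10)=87$, the claim (13) follows.

*Densities:* Let $g\ge0$ be a function of $X$ with $\mathbb Eg=1$. The positive and negative parts $f_\pm$ of $g-1$ have mean at most 1, and $\Psi(f_+)+\Psi(f_-)=\Psi(g-1)$. Applying (13) to both gives
$$\mathbb Eh(Kg-1)\le\tfrac83\cdot2\cdot87\lambda\,\mathbb E\Psi(g-1)\le464\lambda\,\mathbb Eh(g-1).$$
Take $g=P(t|X)/\pi_t$. By conditional independence, $Kg=P(t|S)/\pi_t$. The last display becomes
$$D(P_{S|T=t}\|P_S)\le464\lambda\,D(P_{X|T=t}\|P_X).$$
Averaging over $t$ finishes the proof. ∎

## D Proofs for Theorem 3, Theorem 4 and Corollary 1

*Proof of Theorem 3.* From $J_\lambda(Z^\lambda)\ge J_\lambda(Z^\circ)$ and $I(Z^\lambda;S)-I(Z^\circ;S)\le I(X;S|Z^\circ)$, we get
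$$H(Z^\lambda|S)\le H(Z^\circ|S)+I(X;S|Z^\circ)/\lambda.$$
For constant $Z^\circ$, the right side is $I(X;S)/\lambda$. Both claims now follow, because every deterministic $Z$ satisfies $H(Z)\le I(X;S)+H(Z|S)$ and
$$I(Z;X|T)=I(Z;S|T)+H(Z|S,T)\le I(X;S|T)+H(Z|S).\qquad\blacksquare$$

*Proof of Theorem 4.* Let $Z'=(Z,W)$ maximize $J_{\lambda'}$ among the refinements of $Z$, which are finitely many up to relabeling. Every refinement of $Z'$ also refines $Z$. Hence $Z'$ is $\lambda'$-stable by Lemma 1.

By (3),
$$I(W;S|Z)\ge\lambda'H(W|S,Z)\qquad\text{and}\qquad I(W;S|Z)-\lambda H(W|S,Z)\le\zeta_\lambda(Z).$$
Together these give $I(W;S|Z)\le\zeta$. By the chain rule,
$$G(Z)-G(Z')=I(W;T|Z)-I(W;T|S,Z)\le I(W;S|Z).$$
Lemma 1 now gives $I(X;T|Z)\le\epsilon_{\rm info}+\zeta+G(Z')$.

For the first claim, Proposition 1 gives $G(Z')\le\Gamma(k\lambda')$. For the second, (11) gives $G(Z')\le500\lambda'I(X;T|Z')\le500\lambda'I(X;T|Z)$. ∎

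*Proof of Corollary 1.* The lower bound holds because $Z$ can be simulated from $X$. For the upper bound, draw a fresh $X'$ from $P(X=\cdot\,|Z)$ and apply to it the Bayes classifier for $X$. This is a randomized classifier based on $Z$. Since $D(P_{XTZ}\|P_{X'TZ})=I(X;T|Z)$, Pinsker's inequality bounds its error by $P_e(X)+\sqrt{I(X;T|Z)/2}$. Now apply Theorem 1 or Theorem 2. ∎

## E Proofs for Theorem 5 and 6

In Example I, let $\iota=I(X;S_1)$. The rows are independent, so $I(X;S)=m\iota$.

**Lemma 3** (Subsampled views). *Every representation satisfies*
$$\sum_jI(Z;S_j)\le I(Z;S)\le I(Z;X)/n. \tag{14}$$
*With $y=k/n$, we have $\max\{\log y,\ \log(1+y/6)\}\le\iota\le(k-1)/n$. If $y\le3/2$, then $\iota\ge y/6$.*

*Proof.* The first inequality in (14) holds because the $S_j$ are independent.

For the second, list the entries of $X$ as $\xi_1,\dots,\xi_{mn}$, and let $U$ be the set of sampled positions. Since $U$ is independent of $(X,Z)$, we have $I(Z;S)\le I(Z;S|U)$. For a fixed set $u$, the chain rule and the independence of the entries give
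$$I(Z;\xi_u)\le\sum_{i\in u}I(Z;\xi_i\,|\,\xi_1,\dots,\xi_{i-1}).$$
Each position lies in $U$ with probability $1/n$. Averaging over $u$ therefore gives $I(Z;S|U)\le I(Z;X)/n$.

Next, $H(S_1|X)\le\log n$, so $\iota\ge\log y$. Let $Y=kC/n-1$, where $C$ is binomial with parameters $(n,1/k)$. By symmetry of the symbols, $\iota=\mathbb Eh(Y)$, with $h$ as in Appendix C. The moments are
$$\mathbb EY^2=\frac{k-1}n,\qquad\mathbb EY^3=\frac{(k-1)(k-2)}{n^2}.$$
The inequality $h(u)\le u^2$ gives the upper bound on $\iota$. The standard inequality $h(u)\ge u^2/(2+2u/3)$ for $u\ge-1$, followed by Cauchy–Schwarz, gives
$$\iota\ge\frac{(\mathbb EY^2)^2}{2\,\mathbb EY^2+\frac23\mathbb EY^3}\ge\frac{y/2}{2+2y/3}.$$
For $y\le3/2$, this is at least $y/6\ge\log(1+y/6)$. For $y\ge3/2$, we have $\log y\ge\log(1+y/6)$. ∎

*Proof of Theorem 5.* (a) By (14),
$$J_\lambda(Z)=(1+\lambda)I(Z;S)-\lambda I(Z;X)\le\Big(\frac{1+\lambda}n-\lambda\Big)I(Z;X).$$
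The coefficient is negative because $n>1+1/\lambda$. A constant representation has $J_\lambda=0$, so $Z^\lambda$ is constant. Hence $I(X;T_1|Z^\lambda)=\iota$ and $I(X;S|Z^\lambda)=m\iota$. The stated bounds follow from Lemma 3, since $n\le(1+2\lambda)/\lambda\le3/\lambda$.

(b) For the upper bound, take $\lambda=\delta/(6k)$. Theorem 1 bounds the excess loss by $\delta$. Theorem 3 gives $H(Z^\lambda)\le(1+6k/\delta)I_0\le7kI_0/\delta$.

For the lower bound, take $n=\lfloor k/(12\delta)\rfloor$. Then $n\ge k$ and $n\ge k/(18\delta)$, and Lemma 3 gives $2\delta\le\iota\le1$. Take $m=\lfloor I_0/\iota\rfloor$, so that $I_0/2\le m\iota\le I_0$. A representation that loses at most $\delta$ on each $T_j$ has $I(Z;S_j)\ge\iota/2$ for all $j$. By (14),
$$H(Z)\ge I(Z;X)\ge\frac{nm\iota}2\ge\frac{kI_0}{72\,\delta}.$$

(c) Here $0<\iota\le1$. Take $m=\lfloor1/\iota\rfloor$, so that $1/2\le I(X;S)\le1$. If $I(X;S|Z)\le1/4$, then $I(Z;S)\ge1/4$, and (14) gives $I(Z;X)\ge n/4$. ∎

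*Proof of Theorem 6.* In Example II, every $W$ that is independent of $S$ given $X$ satisfies
$$I(W;S)=\eta\,I(W;X),\qquad I(W;X|S)=(1-\eta)\,I(W;X).$$

(a) We have $J_\lambda(Z)=(\eta-\lambda(1-\eta))\,I(Z;X)$, and the coefficient is negative. So $Z^\lambda$ is constant, and its loss is $I(X;T)=I(X;T|S)/(1-\eta)$.

(b) For the upper bound, take $\lambda=\gamma/1000$ in Theorems 2 and 3, and use $1/(1-\gamma/2)\le1+\gamma$.

For the lower bound, take $\eta=\gamma$ and $N=\lfloor e^{I_0/\gamma}\rfloor$, so that $I(X;S)=\gamma\log N\le I_0$. Suppose a deterministic $Z$ takes the same value on two inputs $x\ne x'$. Let $T=1$ when $X=x$, let $T=0$ when $X=x'$, and let $T$ be an independent fair bit otherwise. Then $T$ is independent of $S$ given $X$, $I(Z;T)=0$, and $I(X;T)>0$. Hence
$$I(X;T|Z)=\frac{I(X;T|S)}{1-\gamma}>(1+\gamma)\,I(X;T|S).$$
So every admissible $Z$ is injective. Since $I_0/\gamma\ge2$, we conclude that $H(Z)=\log N\ge I_0/\gamma-\log2\ge I_0/(2\gamma)$. ∎
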